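# The Basic Trust-Region Method Can Lock onto a Curved Ravine

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Basic Trust-Region Algorithm, with Cauchy points, exact Hessians and bounded radius expansion, on functions $h+\lambda q$ with $\lambda$ large. Here $q$ vanishes on a curved manifold $M$ and rises from it isotropically and with small skewness. We prove that, from an open set of initial points, the algorithm locks into an alternation of long and short steps. Near a nonsingular minimizer of $h$ on $M$, it then reaches the accuracy $O(1/\lambda)$ in $O(\lambda^{1/3})$ iterations. If $M$ is a hypersurface and a sign condition holds, it goes on to converge linearly with a ratio independent of $\lambda$, although the condition number is of order $\lambda$. When $h$ is quadratic and $q$ is half the squared distance to the hypersurface, this happens from almost every nearby point once $\lambda$ is large enough. At singular minimizers where $h$ vanishes to fourth order and grows quartically along $M$, the convergence is linear from an open set of initial points. In planar examples, steepest descent with exact line search has neither property.

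**Keywords** Basic trust-region method · Cauchy point · Ravine · Penalty function · Singular minimizer · Linear convergence

**Mathematics Subject Classification** 90C30 · 90C26 · 65K05

## 1 Introduction

The Basic Trust-Region Algorithm (BTR Algorithm) of [1] with Cauchy points is usually regarded as a form of steepest descent, and is expected to be just as slow on ill-conditioned problems [2, Sect. 4.1]. Muoi and Yen [3] proved that it is stable and linearly convergent near a nonsingular minimizer. Rebjock and Boumal [4] replaced nonsingularity by the Polyak–Łojasiewicz inequality. Both results need quadratic growth, and their iteration bounds are proportional to the condition number. In [3], nonsingularity is described as essential, and the constrained case is left open.

We consider two situations in which this theory predicts slow convergence or says nothing: a constrained problem treated with a large penalty parameter $\lambda$, and a singular minimizer. In both, the objective function has a ravine. We show that *the curvature of the ravine can accelerate the unmodified algorithm*. The quadratic model does not see the bend, so a step along the floor climbs too far up the outer wall. The returning step is then closer to the normal direction, and the next step along the floor is longer. This feedback continues until the trust region stops it.

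Under assumptions (A1) and (A2) below on the ravine, and for open sets of initial points, we obtain the following results.

- Near a nonsingular constrained minimizer, the accuracy $O(1/\lambda)$ is reached in $O(\lambda^{1/3})$ iterations. For one constraint and under a sign condition, the accuracy $\varepsilon$ is reached in $O(\lambda^{1/3}+\log(1/\varepsilon))$ iterations, where the condition number suggests $\lambda\log(1/\varepsilon)$. The set of initial points may be thin. However, for a quadratic objective with the squared-distance penalty of one constraint, almost every nearby point qualifies for large $\lambda$.
- At a singular minimizer with fourth-order growth in a sufficiently steep ravine, the convergence is linear. In two specified cases, the set of initial points contains a cone or has density one at the minimizer.

These are not worst-case statements over all initial points.

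Alternating steps along and across a ravine is an old idea. It is built into the method of Gelfand and Tsetlin [5] and into Luenberger's penalty scheme [6], whose rate does not deteriorate with the penalty parameter. Davis, Drusvyatskiy and Jiang [7] interlace short gradient steps with Polyak steps and obtain the bound $O(\log^2(1/\varepsilon))$ under fourth-order growth, for general ravines and all nearby initial points; see also [8]. Chebyshev step sizes give other accelerations [9, 10]. All these methods are designed to take long steps, whereas we find the alternation in the standard algorithm. For quadratic functions, the dynamics of steepest descent was described by Akaike [11] and completed by Yu [12], who showed that the average rate can be fast when there is no intermediate eigenvalue. Lemmas 4.2 and 4.3 use Akaike's idea of following the spectral distribution of the gradient.

Section 2 describes the algorithm and the ravines. Section 3 proves the locking theorem. Section 4 derives the convergence theorems and gives two contrasting examples. Section 5 concludes.

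## 2 The Basic Trust-Region Algorithm in a Ravine

Let $f:\mathbb R^n\to\mathbb R$ be smooth. Put $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$, and let $m_k$ be the second-order Taylor polynomial of $f$ at $x_k$.

**The BTR Algorithm**

**Step 0.** Choose $x_0$, $\Delta_0>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$.

**Step 1.** Stop if $g_k=0$. Otherwise, let $t_k$ minimize $m_k(x_k-tg_k)$ over $0\le t\le\Delta_k/\|g_k\|$, and put $s_k=-t_kg_k$.

**Step 2.** Compute
$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{m_k(x_k)-m_k(x_k+s_k)}.$$
Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

**Step 3.** Choose $\Delta_{k+1}/\Delta_k$ in $[1,\gamma_3]$ if $\rho_k\ge\eta_2$, in $[\gamma_1,1]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1,\gamma_2]$ otherwise. Return to Step 1.

This is the algorithm of [3] with a bound $\gamma_3$ on the expansion factor. Our results hold for all choices allowed in Step 3. An iteration is *successful* if $\rho_k\ge\eta_1$, and *very successful* if $\rho_k\ge\eta_2$. We always have
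$$t_k\langle g_k,H_kg_k\rangle\le\|g_k\|^2,\qquad m_k(x_k)-m_k(x_k+s_k)\ge\tfrac12t_k\|g_k\|^2. \tag{1}$$
For an *interior* step, that is, one with $\|s_k\|<\Delta_k$, the first relation is an equality. Taylor's formula then gives
$$\langle\nabla f(x_k+s_k),g_k\rangle=\int_0^1(1-z)\,D^3f(x_k+zs_k)[s_k,s_k,g_k]\,dz. \tag{2}$$
If $S$ of the first $k$ iterations are successful, then $\Delta_k\le\Delta_0\gamma_3^S\gamma_2^{k-S}$. Hence
$$k\le C\big(S+\log^+(\Delta_0/\Delta_k)\big). \tag{3}$$

From now on,
$$f=h+\lambda q,\qquad\lambda\ge1,$$
where $h,q\in C^\infty(\mathbb R^n)$. Let $M$ be a smooth submanifold with $0<\dim M<n$, and let $x_*\in M$. Denote by $T$ and $N$ the projectors onto its tangent and normal spaces, and by $\mathrm{II}$ its second fundamental form. The *skewness* $\chi(y)$ is the norm of the trilinear form $D^3q(y)$ restricted to the normal space at $y\in M$. We assume throughout:

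**(A1)** For $y\in M$ near $x_*$, we have $q(y)=0$, $\nabla q(y)=0$ and $\nabla^2q(y)=\omega(y)N$ with a scalar $\omega(y)>0$.

**(A2)** For every unit tangent vector $\tau$ at $x_*$, we have $5\chi(x_*)<\omega(x_*)\|\mathrm{II}(\tau,\tau)\|$.

After rescaling $\lambda$, we may take $\omega(x_*)=1$.

*Example 2.1* If $q=\frac12\operatorname{dist}(\cdot,M)^2$ near $x_*$, then $\omega=1$ and $\chi=0$. Assumption (A2) holds for every submanifold of a sphere, and for every hypersurface with a definite second fundamental form.

*Example 2.2* Let $M=\{\varphi=0\}$ and $q=\frac12\varphi^2$, where $\varphi$ is scalar and $\nabla\varphi(x_*)\ne0$. Then (A1) holds. With $\nu$ the unit normal at $x_*$, (A2) reads $15|\langle\nu,\nabla^2\varphi\,\nu\rangle|<|\langle\tau,\nabla^2\varphi\,\tau\rangle|$. This is satisfied by $\varphi(x)=x_2-x_1^2$ at the origin.

We fix a sufficiently small closed ball $V$ centered at $x_*$, on which the projection $P$ onto $M$ is smooth and (A2) persists. Let $V'$ be the concentric ball of half the radius. For $x\in V$, we evaluate $T,N,\omega,\chi,\mathrm{II}$ at $P(x)$ and put
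$$r=x-P(x),\quad d=\|r\|,\quad\Lambda=\lambda\omega,\quad g=\nabla f(x),\quad H=\nabla^2f(x),$$
$$p=Ng,\qquad b=Tg,\qquad a=\|b\|.$$
Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ and $\asymp$ are independent of $x$ and $\lambda$.

By (A1), we have $q=\frac12\omega d^2+O(d^3)$ and
$$p=\Lambda r+N\nabla h+O(\lambda d^2),\quad b=T\nabla h+O(\lambda d^2),\quad H=\Lambda N+O(\|\nabla^2h\|+\lambda d). \tag{4}$$
In particular,
$$\lambda d=O(\|p\|+\|\nabla h\|). \tag{5}$$
For small tangent and normal vectors $\xi,\nu$ at $y\in M$,
$$r(y+\xi+\nu)=\nu-\tfrac12\mathrm{II}(\xi,\xi)+O(\|\xi\|\|\nu\|+\|\xi\|^3). \tag{6}$$
Indeed, this is clear if $\xi=0$ or $\nu=0$, and the mixed second difference of $r$ is $O(\|\xi\|\|\nu\|)$. Differentiating $\nabla q=0$ twice along a geodesic of $M$ gives
$$D^3q(y)[\tau,\tau,\cdot]=-\omega\,\mathrm{II}(\tau,\tau). \tag{7}$$

## 3 Locking of the Iterative Sequence

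At a point with $a>0$, define $\tau=b/a$ and write $\mathrm{II}(\tau,\tau)=2\kappa e$ with $\kappa>0$ and $\|e\|=1$. Put
$$\ell=\Big(\frac{a}{\Lambda\kappa^2}\Big)^{1/3},\qquad u=\frac{p}{a\kappa\ell},\qquad\beta=\frac{\|\nabla h\|+\|\nabla^2h\|+\ell\|D^3h\|+\ell^2}{\lambda\ell^2}. \tag{8}$$
Thus $a\asymp\lambda\ell^3$. The long steps will have length of order $\ell$. The vector $u$ is the rescaled tilt of the gradient, and $\beta$ measures the influence of $h$. Let $\mathcal C$ be the convex cone of normal vectors $\nu$ with $\langle\nu,e\rangle\ge\frac12\|\nu\|$.

**Definition 3.1** Let $U\ge2$. A point with $a>0$ is *$U$-locked* if $u\in\mathcal C$ and $1/(50U^2)\le\|u\|\le U$.

The first lemma describes a long step. Primes refer to its endpoint.

**Lemma 3.1** *Fix $K\ge1$. Let $x\in V'$ satisfy $a>0$, $\|u\|\le K$ and $\beta\le K$, with $\ell$ small. Put*
$$x'=x-(\sigma\ell/a)g,\qquad v=\sigma u+\sigma^2e,$$
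*and let $m$ be the model at $x$. For $0\le\sigma\le K$, with constants depending on $K$,*
$$\|g\|^2=a^2(1+O(\ell^2)),\qquad\langle g,Hg\rangle=a^3\ell^{-1}\big(\|u\|^2+O(\beta+\ell)\big), \tag{9}$$
$$p'=-\Lambda\kappa\ell^2(v+O(\ell)),\qquad b'=b+O(\beta+\ell)a, \tag{10}$$
$$f(x')-m(x')=a\ell\big(\sigma^3\langle u,e\rangle+\tfrac12\sigma^4+O(\ell)\big)+O(\min\{\beta a\ell,\ell^3\}). \tag{11}$$
*Moreover, there is $\Sigma=\Sigma(K)\ge1$ such that $f(x')>f(x)$ whenever $\beta$ is small enough, $\sigma\ge\Sigma$ and $x'\in V$.*

*Proof* We have $p=O(\lambda\ell^4)$, so (5) gives $d=O(\beta\ell^2+\ell^4)$. Now (9) follows from (4).

The tangent and normal parts of $x'-x$ are $-\sigma\ell\tau$ and $-\sigma\kappa\ell^2u$. By (6),
$$r'=r-\kappa\ell^2v+O(\ell^3).$$
Within distance $O(\ell)$ of $x$, both $\nabla h$ and $\nabla^2h$ are $O(\beta\lambda\ell^2)$. Subtracting (4) at $x$ from (4) at $x'$ yields (10).

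Next, $q(x')=\frac12\omega\|r-\kappa\ell^2v\|^2+O(\ell^5)$. The leading term is a quartic polynomial in $\sigma$. The fourth-order Taylor polynomial of $q(x')$ in $\sigma$ also has the error $O(\ell^5)$ on $[0,K]$, so the coefficients of the two polynomials agree up to $O(\ell^5)$. Their cubic and quartic terms, multiplied by $\lambda$, give the first part of (11). The last term of (11) bounds the Taylor remainder of $h$.

Finally, let $\sigma$ be large and $x'\in V$. Since $V$ is small, (6) gives $d'\ge\frac12\kappa\sigma^2\ell^2$. Hence $\lambda q(x')\ge c\lambda\ell^4\sigma^4$, whereas $\lambda q(x)=O(\lambda\ell^4)$. Since $T\nabla h=O(a)$, Taylor's formula gives $h(x')-h(x)=O(\lambda\ell^4(\sigma+\beta\sigma^4))$. The last assertion follows. □

The second lemma describes the returning step.

**Lemma 3.2** *Fix $K\ge1$. Let $\ell>0$ be any small number, and define $\beta$ by the last formula in (8). Suppose that $x\in V$ satisfies*
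$$K^{-1}\lambda\ell^2\le\|p\|\le K\lambda\ell^2,\qquad a\le K\lambda\ell^3,\qquad\beta\le K,$$
*and that the radius is at least $\ell/K$. Then the step from $x$ is interior, very successful and of length $O(\ell^2)$. At its endpoint,*
$$b^+=b+O(\lambda\ell^4),\qquad p^+=-\frac{a^2}{\|p\|^2}\,p+\frac{\|p\|^2}{2\lambda\omega^2}\,Z+O\big((\beta+\ell)\lambda\ell^4\big), \tag{12}$$
*where $Z$ is a normal vector with $\|Z\|\le\chi$. If $M$ is a hypersurface with unit normal $\nu$, then $Z=D^3q(P(x))[\nu,\nu,\nu]\,\nu$, and $\beta$ can be omitted from (12).*

*Proof* Put $\nu=p/\|p\|$ and $D=D^3q(P(x))$. By (4) and (5), $d=O(\ell^2)$ and $H=\Lambda N+O(\lambda\ell^2)$. Thus the model is minimized along $-g$ at $t=(1+O(\ell^2))/\Lambda$, and
$$s=-\Lambda^{-1}\|p\|(\nu+O(\ell)).$$
This step is interior. The model decrease is of order $\lambda\ell^4$ and the model error is $O(\lambda\ell^6)$, so the step is very successful.

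Since $H=\Lambda N+\lambda D[r,\cdot,\cdot]+\nabla^2h+O(\lambda\ell^4)$ and $D^3h=O(\lambda\ell)$, we have
$$g^+=b+(1-t\Lambda)p+\lambda D[r+\tfrac12s,s,\cdot]+\nabla^2h\,s+O(\lambda\ell^5). \tag{13}$$
Hence $g^+=b+O(\lambda\ell^4)$. The projectors change by $O(\ell^2)$ during the step. Therefore $b^+=b+O(\lambda\ell^4)$ and $p^+=Ng^+ +O(\lambda\ell^5)$.

Dividing (2) by $\|p\|$ gives
$$\langle g^+,\nu\rangle=-a^2/\|p\|+\tfrac12\lambda\|s\|^2D[\nu,\nu,\nu]+O(\lambda\ell^5).$$
This settles the case of a hypersurface.

In general, (4) gives $r=-s+O((\beta+\ell)\ell^2)$. For a unit normal vector $\nu'\perp\nu$, (13) then yields
$$\langle g^+,\nu'\rangle=-\tfrac12\lambda\|s\|^2D[\nu,\nu,\nu']+O((\beta+\ell)\lambda\ell^4).$$
So (12) holds, with $Z$ the reflection of $ND[\nu,\nu,\cdot]$ in the line $\mathbb R\nu$. □

A *round* consists of finitely many unsuccessful iterations, one successful long step, and one very successful short step. Put $\sigma_1=((1-\eta_2)/4)^{2/3}$.

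**Theorem 3.1** *Assume (A1) and (A2). Let $0<\sigma_0\le\min\{1/4,\gamma_1\sigma_1\}$ and $U=\sigma_0^{-2}+2$. There are $\varepsilon_0,c>0$ with the following property. Suppose that the current point $x\in V'$ and the current radius $\Delta$ satisfy*
$$a>0,\qquad\|u\|\le U,\qquad\operatorname{dist}(u,\mathcal C)+\beta+\ell\le\varepsilon_0,\qquad\Delta\ge\sigma_0\ell.$$
*Suppose also that $x$ is $U$-locked or that the first trial point lies in $V$. Then the algorithm performs a round ending at a point $x^+$, and:*

(i) *$x^+$ is $U$-locked, and $a^+/a$ and $\ell^+/\ell$ belong to $[1/2,2]$;*

(ii) *$f(x)-f(x^+)\ge ca\ell$, and the iterates of the round stay within $2\ell$ of $x$;*

(iii) *the radius stays at least $\min\{\Delta,\gamma_1\sigma_1\ell\}$.*

*Proof* Here $o(1)$ denotes quantities that tend to zero uniformly as $\varepsilon_0\to0$. We write the trial points as in Lemma 3.1. If $x$ is locked, then (1) and (9) bound $\sigma$. Thus, under either hypothesis, all trial points from $x$ lie in $V$, and those with $\sigma\ge\Sigma$ are rejected.

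Consider a trial with $\sigma\le\Sigma$ and radius at least $\sigma_0\ell$. By (1) and (9), $\sigma\|u\|^2\le1+o(1)$. The step is on the boundary or interior, so
$$\sigma\ge\sigma_0-o(1)\qquad\text{or}\qquad\sigma\|u\|^2=1+o(1). \tag{14}$$
In both cases $\sigma\ge U^{-2}-o(1)$. By (1) and (11),
$$|1-\rho|\le2\sigma^2\|u\|+\sigma^3+o(1)\le2\sigma^{3/2}+\sigma^3+o(1). \tag{15}$$
Hence every trial with $\sigma\le\sigma_1$ is very successful, and the radius can decrease only from a value above $\sigma_1\ell$. This gives the radius bound (iii) and shows that some trial is accepted.

For the accepted trial, (1) gives a decrease of at least $ca\ell$. By (9) and (11), the decrease equals $a\ell(\sigma-\frac12\|v\|^2+o(1))$. Since also $\langle v,e\rangle\ge\sigma^2-o(1)$, we get
$$\sigma^4-o(1)\le\|v\|^2\le2\sigma+o(1). \tag{16}$$
In particular, $\sigma^3\le2+o(1)$. By (10) and (16), Lemma 3.2 applies at $x'$ with the same $\ell$. This completes the round and proves (ii) and (iii). Moreover, (10) and (12) give $b^+=b+o(1)a$ and
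$$u^+=\frac{v}{\|v\|^2}+\zeta+o(1),\qquad\|\zeta\|\le\frac{\chi}{2\omega\kappa}\|v\|^2\le\tfrac15\|v\|^2, \tag{17}$$
with $\zeta$ normal. Thus $a^+/a$ and $\ell^+/\ell$ are $1+o(1)$, and $e^+=e+o(1)$.

The variables in (14), (16) and (17) range over a compact set on which $v\ne0$. It therefore suffices to verify the conditions of Definition 3.1, with a positive margin, when $u\in\mathcal C$ and all terms $o(1)$ vanish.

*The direction of $u^+$.* Write
$$u^+=\frac{\sigma}{\|v\|^2}u+\frac{\sigma^2}{\|v\|^2}\Big(e+\frac{\|v\|^2}{\sigma^2}\zeta\Big).$$
By (16), the vector added to $e$ has norm at most $4/5$. The convex cone $\mathcal C$ contains the normal ball of radius $\sqrt3/2$ about $e$. So it contains the normal ball about $u^+$ of radius
$$0.06\,\sigma^2/\|v\|^2\ge0.03\,\sigma\ge0.03\,U^{-2}.$$
This also gives $\|u^+\|\ge0.03\,U^{-2}$.

*The length of $u^+$.* If $\sigma\ge\sigma_0$, then $\|u^+\|\le\sigma_0^{-2}+2^{4/3}/5<U-1$. Otherwise $\sigma=\|u\|^{-2}$, and $z:=\|u\|^{-3}\le1/8$. Since $u\in\mathcal C$, we have $1+z/2\le\|u\|\|v\|\le1+z$. Consequently,
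$$\|u^+\|\le\|u\|\Big(\frac1{1+z/2}+\frac{z(1+z)^2}5\Big)\le\|u\|\Big(1-\frac z5\Big)\le U-\frac1{5U^2}.$$
This proves (i). □

*Remark 3.1* Locked points form a set with nonempty interior. Let $\bar x$ be a point with $p=0$, $a>0$ and $\beta+\ell$ small. On the normal fiber through $\bar x$, the derivative of $p$ is close to $\Lambda I$ and that of $b$ is $O(\lambda\ell^2)$. A displacement of size $O(\ell^4)$ thus produces a point at which $u$ is close to $e$. All points near that one are locked.

## 4 Local Convergence and Stability

If $M$ is a hypersurface, then (A2) implies that $e$ does not depend on $\tau$. In this case, let $e_*$ be its value at $x_*$, and put
$$Q=D^3q(x_*)[e_*,e_*,e_*].$$

### 4.1 Nonsingular constrained minimizers

In this subsection, $x_*$ is a *nonsingular minimizer of $h$ on $M$*: the gradient of $h|_M$ vanishes at $x_*$, and its Hessian $B$ is positive definite. We extend $B$ by zero on the normal space. Three auxiliary results are needed.

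**Lemma 4.1** *For $V$ small and $\lambda$ large, $f$ has a unique minimizer $x_\lambda=x_*+O(1/\lambda)$ on $V$, and $F:=f-f(x_\lambda)\ge c\|x-x_\lambda\|^2$ on $V$. If $x\in V$ and $\|p\|\le a$, then*
$$F\asymp a^2\asymp\|x-x_\lambda\|^2, \tag{18}$$
$$H=\Lambda N+O(1),\qquad THT=B+O(\|x-x_*\|+1/\lambda),\qquad H\succeq cI. \tag{19}$$

*Proof* Use a chart $\xi$ of $M$ and orthonormal coordinates $z$ in the normal fibers. The function $f(\xi,\cdot)$ is strongly convex, with Hessian of order $\lambda$. Apply the implicit function theorem in the variables $(\xi,\lambda z,1/\lambda)$. It shows that the minimizer $z_\lambda(\xi)$ is $O(1/\lambda)$, and that
$$\phi(\xi):=f(\xi,z_\lambda(\xi))=h(\xi,0)+O(1/\lambda),$$
both in the $C^2$ norm. So $\phi$ is uniformly strongly convex. With $\xi_\lambda$ its minimizer,
$$F\asymp\|\xi-\xi_\lambda\|^2+\lambda\|z-z_\lambda(\xi)\|^2,\qquad\|p\|\asymp\lambda\|z-z_\lambda(\xi)\|.$$
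This proves the first assertions.

If $\|p\|\le a$, then (4) and (5) give $d=O(1/\lambda)$. It follows that $\|\partial_\xi f\|\asymp a$ and $\partial_\xi f=\nabla\phi+O(\|p\|/\lambda)$, which gives (18). By (4) and (7), for a unit tangent vector $\tau$,
$$\langle\tau,H\tau\rangle=\langle\tau,\nabla^2h\,\tau\rangle+\langle\nabla h,\mathrm{II}(\tau,\tau)\rangle+O(\|p\|+1/\lambda).$$
On $M$, the first two terms form the Hessian of $h|_M$. This gives (19). □

**Lemma 4.2** *Let $0\preceq B\preceq LI$, $\|\tau\|=1$ and $0<t\le1/(2L)$. Put $\mu(\tau)=\langle\tau,B\tau\rangle$. Let $\tau_t$ be the unit vector along $(I-tB)\tau$, and let $\psi$ be its angle with $\tau$. Then*
$$0\le-\log\cos\psi\le(\mu(\tau)-\mu(\tau_t))/L.$$

*Proof* Let $X$ be a random variable distributed according to the spectral measure of $B$ at $\tau$. Then $\tan^2\psi=t^2\operatorname{Var}X/(1-t\mu(\tau))^2$, so $-\log\cos\psi\le2t^2\operatorname{Var}X$. The function $(1-tX)^2$ is at most $1$ and has slope at most $-t$ on $[0,L]$. Hence
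$$\mu(\tau)-\mu(\tau_t)=-\frac{\operatorname{Cov}(X,(1-tX)^2)}{\mathbb E(1-tX)^2}\ge t\operatorname{Var}X.$$
The two estimates give the assertion. □

**Lemma 4.3** *Let $M$ be a hypersurface. Given $0<w_-<w_+$ and $c_0>0$, there are $\bar\alpha>0$ and $\theta\in\,]0,1[$ such that the following holds for all large $\lambda$. If $x_k\in V$ satisfies*
$$0<\sqrt\lambda\,a\le\bar\alpha,\qquad w_-\le\sqrt\lambda\,\|p\|/a\le w_+,\qquad\Delta_k\ge c_0\lambda^{-1/2},$$
*then the later iterates stay in $V$, and $F(x_{k+2j})\le\theta^jF(x_k)$ for all $j\ge0$.*

*Proof* By (19), $H_*=\nabla^2f(x_\lambda)$ has an eigenvalue $\Lambda_*=\lambda+O(1)$ with a unit eigenvector $\nu=e_*+O(1/\lambda)$. Its restriction $B_*$ to $\nu^\perp$ has its spectrum in a fixed interval $[c,L]$. Put $\|s\|_*=\langle s,H_*s\rangle^{1/2}$. For $\|x-x_\lambda\|_*\le\lambda^{-1/2}$, we have
$$|D^3f(x)[s_1,s_2,s_3]|\le C\sqrt\lambda\,\|s_1\|_*\|s_2\|_*\|s_3\|_*. \tag{20}$$
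Indeed, $D^3f=O(\lambda)$, which suffices if one argument is $\nu$. On $\nu^\perp$, the form is $O(\sqrt\lambda)$ by (7).

Let $\alpha=\sqrt\lambda\|x-x_\lambda\|_*$ be small. By (20), $H=H_*^{1/2}(I+O(\alpha))H_*^{1/2}$ and $F\asymp\alpha^2/\lambda$. The step from $x$ has $\|s\|_*=O(\alpha/\sqrt\lambda)$ and $\rho=1+O(\alpha)$.

At $x_k$ we have $\alpha=O(\bar\alpha)$, by (18) and the expansion $\langle g,\nu\rangle=\Lambda_*\langle x_k-x_\lambda,\nu\rangle+O(\lambda a^2)$. Since $F$ decreases, all later steps are interior and very successful, and $\alpha$ remains $O(\bar\alpha)$.

For the rest of this proof, decompose $g=b+p\nu$ with $b\perp\nu$. Put $a=\|b\|$, $\tau=b/a$, $\mu=\langle\tau,B_*\tau\rangle$ and $w=\sqrt{\Lambda_*}|p|/a$. At $x_k$, this frame differs from the previous one by $O(a+1/\lambda)$. So initially $w\in[w_-/2,2w_+]$.

Consider two steps from a point with $w\in[w_-/4,W]$, where $W$ is chosen below. The constants in the following estimates may depend on $W$. We have $\alpha\asymp\sqrt\lambda a$ and $1/t=\mu+w^2+O(\alpha+1/\lambda)$. Thus $t\asymp1$ and $1-t\mu\asymp1$, and the first step reduces $F$ by a fixed factor. By (20),
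$$b'=(I-tB_*)b+O(\alpha a),\qquad|p'|\asymp\sqrt\lambda\,a.$$
The second step therefore has $t'\asymp1/\lambda$, and
$$b''=(I-t'B_*)b'+O(\alpha a).$$

Apply (2), using (20) for the first step and $D^3f=O(\lambda)$ for the second. We obtain
$$pp'=-\langle b,b'\rangle+O(\alpha a^2),\qquad p'p''=-\langle b',b''\rangle+O(\alpha a^2).$$
Let $\psi$ be the angle between $\tau$ and $(I-tB_*)\tau$, and define $\psi'$ similarly. Dividing the two relations gives
$$\frac{w''}{w}=\frac{\cos\psi'}{\cos\psi}\,(1+O(\alpha)).$$
The function $\tau\mapsto\|B_*\tau-\mu(\tau)\tau\|$ is Lipschitz, and its value at $\tau$ is $O(\psi)$. Since $\|\tau'-\tau\|=O(\psi+\alpha)$, it follows that $\psi'=O((\psi+\alpha)/\lambda)$. Hence
$$1-O(\alpha)\le w''/w\le(1+O(\alpha))/\cos\psi. \tag{21}$$

If $t>1/(2L)$, then $w^2\le3L$, and $\cos\psi$ is bounded below in terms of $w_-$. Thus $w''\le W_0$, with $W_0$ independent of $W$ once $\bar\alpha$ and $1/\lambda$ are small. If $t\le1/(2L)$, then (21) and Lemma 4.2, applied to both steps, show that $\log w+\mu/L$ increases by at most $O(\alpha)$.

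Choose $W=6\max\{W_0,2w_+\}$. As long as $w\in[w_-/4,W]$, the values of $\alpha$ decay geometrically, so the errors sum to $O(\bar\alpha)$. For small $\bar\alpha$, the preceding estimates keep $w$ in this interval at every second iterate. The assertion follows by induction. □

We can now prove the first convergence theorem.

**Theorem 4.1** *Assume (A1) and (A2), and let $x_*$ be a nonsingular minimizer of $h$ on $M$. There are constants $\delta,U,C>0$ and $\theta\in\,]0,1[$, independent of $\lambda$, with the following properties. Let $\lambda$ be large, and let $x_0\in B(x_*,\delta)$ be $U$-locked with $a(x_0)\ge C\lambda^{-1/2}$.*

(i) *There is $k_\lambda\le C\lambda^{1/3}$ such that $f(x_{k_\lambda})-f(x_\lambda)\le C/\lambda$, and $\|x_k-x_\lambda\|\le C\|x_0-x_\lambda\|$ for $k\le k_\lambda$.*

(ii) *If $M$ is a hypersurface and $Q\ge0$, then the last inequality holds for all $k$, and $k_\lambda$ can be chosen so that*
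$$\|x_k-x_\lambda\|\le C\lambda^{-1/2}\theta^{\,k-k_\lambda}\qquad(k\ge k_\lambda).$$

(iii) *Let $q=\frac12d^2$ near $x_*$. Suppose that $h$ is affine, or that $h$ is quadratic and $M$ is a hypersurface. Then (i) and (ii) also hold for every $x_0\in B(x_*,\delta)\setminus M$ with $P(x_0)\ne x_*$, locked or not, provided that $\lambda\ge\lambda_0(x_0)$.*

*Proof* (i) At points with $\|p\|\le a$, (18) gives $\ell\asymp\lambda^{-1/3}F^{1/6}$. Since $F$ decreases along the run, there is $C_1\ge1$ such that $\ell$ at any such iterate is at most $C_1$ times its value at an earlier one. Choose $\sigma_0=\min\{1/4,\gamma_1\sigma_1/C_1\}$, and take $U$ and $\varepsilon_0$ from Theorem 3.1.

For large $\lambda$, locked points have $\|p\|\le a$, $\ell=O(\lambda^{-1/3})$ and $\beta=O((\lambda a^2)^{-1/3})$. Hence $\beta+\ell\le\varepsilon_0/2$ as long as $\sqrt\lambda a\ge A$, for a suitable constant $A$.

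Until this inequality fails, Theorem 3.1 applies round after round. Its part (iii) and the choice of $\sigma_0$ preserve the condition $\Delta\ge\sigma_0\ell$. Lemma 4.1 and the decrease of $F$ give $\|x_k-x_\lambda\|\le C\|x_0-x_\lambda\|$, which keeps the iterates in $V'$.

Each round lowers $F$ by at least $c\lambda^{-1/3}F^{2/3}$, and so lowers $F^{1/3}$ by at least $c\lambda^{-1/3}$. After $O(\lambda^{1/3})$ rounds, we reach a locked point with
$$A/2\le\sqrt\lambda\,a<A,\qquad\Delta\ge c\lambda^{-1/2}.$$
Now (3) and (18) prove (i).

(ii) We number the rounds anew from this point. At the start of round $j$, put
$$\alpha_j=\sqrt\lambda\,a,\qquad w_j=\sqrt\lambda\,\langle p,e\rangle/a,\qquad\mu_j=\langle\tau,B\tau\rangle.$$
Let $t_j$ be the accepted step size of the long step. Initially $\alpha_0\asymp w_0\asymp1$.

We claim that there are $0<w_-<w_+$ with the following property. For every $\bar\alpha>0$ and all large $\lambda$, we have $w_j\in[w_-,w_+]$ and $\Delta\ge c\lambda^{-1/2}$ up to and including the first $j$ with $\alpha_j<\bar\alpha$, and this $j$ is bounded independently of $\lambda$.

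We argue by induction on $j$. Below, $c$ and $C$ do not depend on $w_\pm$ or $\bar\alpha$. The terms $o(1)$ tend to zero as $\lambda\to\infty$ with these three numbers fixed.

*One round.* By (18), $\alpha_j\le C$. As long as $\alpha_j\ge\bar\alpha$, the length $\ell$ is of order $\lambda^{-1/2}$, and $u$ and $\beta$ are bounded. By (1) and (19), every trial satisfies
$$t(w_j^2+\mu_j)\le1+o(1), \tag{22}$$
with equality for interior steps. Thus $t\le C$ and $tw_j\le C$.

Estimate (15) remains valid, because the last term of (11) is $O(\ell^3)=o(1)a\ell$. So the radius decreases only if $ta>\sigma_1\ell$, which forces $\ell\ge c\lambda^{-1/2}$. Therefore $\Delta\ge c\lambda^{-1/2}$ throughout.

It follows that boundary steps have $t\ge c$, and that $t_j$ is bounded below in terms of $w_+$. By (1) and (18), the number of rounds under consideration is bounded independently of $\lambda$. The same relations show that $\sqrt F$ decreases by at least $ct_ja$ in round $j$. Hence
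$$\sum_jt_j\alpha_j\le C. \tag{23}$$

At both ends of the long step, $d=O(1/\lambda)$ and $\|x-x_*\|=O(\lambda^{-1/2})$. Thus (4) gives $b=B(x-x_*)+O(1/\lambda)$ at both ends, and $b'=(I-t_jB)b+o(1)a$. Put
$$\vartheta_j=\|(I-t_jB)\tau\|,\qquad\phi_j=\alpha_j/w_j,\qquad\Gamma_j=t_jw_j(1+\kappa t_j\phi_j).$$
By (22), $\vartheta_j\ge1-t_j\mu_j\ge t_jw_j^2-o(1)$. By (10), $p'=-\alpha_j\Gamma_je+o(1)$. Lemma 3.2 completes the round and yields
$$\alpha_{j+1}=\vartheta_j\alpha_j+o(1),\qquad w_{j+1}=\frac{\vartheta_j}{\Gamma_j}+\frac{Q\alpha_j\Gamma_j^2}{2\vartheta_j}+o(1). \tag{24}$$

*The lower bound.* Since $Q\ge0$, (24) gives
$$\phi_{j+1}\le\alpha_j\Gamma_j+o(1),\qquad w_{j+1}\ge\frac{w_j}{1+\kappa t_j\phi_j}-o(1). \tag{25}$$
As $\Gamma_j=t_jw_j+\kappa t_j^2\alpha_j\le C$, all $\phi_j$ are at most $C$. Hence $w_{j+1}\ge cw_j$, and so $t_{j+1}w_j\le C$. The first inequality in (25) now gives
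$$t_{j+1}\phi_{j+1}\le Ct_j\alpha_j+o(1).$$
By (23), the product of the denominators in (25) is bounded. Therefore $w_{j+1}\ge c$.

*The upper bound.* The term containing $Q$ in (24) is at most $Ct_j\alpha_j+o(1)$. Choose a constant $t_*\le1/(2L)$, with $L=\|B\|$, such that steps with $t_j<t_*$ are interior. If $t_j\ge t_*$, then (24) and the lower bound give $w_{j+1}\le C$. If $t_j<t_*$, then equality in (22) gives $\vartheta_j/\Gamma_j\le w_j/\cos\psi+o(1)$, with $\psi$ as in Lemma 4.2. That lemma yields
$$\log w_{j+1}+\mu_{j+1}/L\le\log w_j+\mu_j/L+Ct_j\alpha_j+o(1).$$
Summing over consecutive rounds with $t_j<t_*$ and using (23), we again obtain $w_{j+1}\le C$.

These two bounds determine $w_\pm$ and prove the claim. Now take $\bar\alpha$ from Lemma 4.3. By (3), its hypotheses are met after $O(\lambda^{1/3})$ iterations. Lemmas 4.1 and 4.3 then give (ii).

(iii) Take $\delta<\Delta_0/2$. Fix $x_0$ and put $y=P(x_0)$. The constants in this paragraph may depend on $x_0$. In both cases, $N\nabla^2h\,N=h_0N$ for a scalar $h_0$. Moreover, $\nabla q=r$, and $\nabla^2q$ acts as the identity on the normal space. Thus $\|p\|\asymp\lambda$, $b=O(1)$, and
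$$t_0=\frac{\|p\|^2+O(1)}{(\lambda+h_0)\|p\|^2+O(\lambda)}=\frac{1+O(\lambda^{-2})}{\lambda+h_0}.$$
The step is interior and ends at $x_1=y+O(1/\lambda)$. The actual and predicted decreases are both $\frac12\lambda d^2+O(1)$, so it is very successful. By (6),
$$p(x_1)=N\nabla h(y)+\lambda(r-t_0p)+O(1/\lambda)=(1-\lambda t_0)p-h_0r+O(1/\lambda)=O(1/\lambda).$$
Since $y\ne x_*$, the number $a(x_1)$ has a positive limit, and so $u(x_1)\to0$ as $\lambda\to\infty$.

By (18) and (19), the next trial point lies in $V$ if $\delta$ is small. Hence Theorem 3.1 applies at $x_1$ and produces a locked point. The proofs of (i) and (ii) apply from there. □

For the initial points in (iii), the order $\lambda^{1/3}$ is exact. Indeed, the rounds in part (i) cover a fixed positive distance, and each moves by $O(\lambda^{-1/3})$.

### 4.2 Singular minimizers

If $h$ is flat to third order at $x_*$, then $\beta$ stays small and the lock is never released.

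**Theorem 4.2** *Assume (A1) and (A2). Suppose that $h(x_*+s)=h_4(s)+O(\|s\|^5)$, where the quartic form $h_4$ is positive on the nonzero tangent vectors at $x_*$. There are $\lambda_0,c>0$ such that, for each $\lambda\ge\lambda_0$, the point $x_*$ is a singular strict local minimizer of $f$, and the following holds. Let $\Omega$ be the set of initial points from which every run satisfies*
$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\exp(-c\lambda^{-1/3}).$$

(i) *The interior of $\Omega$ accumulates at $x_*$.*

(ii) *If $M$ is a hypersurface and $Q\ne0$, then $\Omega$ contains all points sufficiently close to $x_*$ in a nonempty open cone with vertex $x_*$.*

(iii) *If $q=\frac12d^2$ and $h=h\circ P$ near $x_*$, and $\Delta_0$ is small enough, then $\Omega$ contains a set of Lebesgue density one at $x_*$.*

*Proof* (i) Put $R=\|x-x_*\|$. On a small ball $V$, we have $f\ge c(R^4+\lambda d^2)$, while $\nabla^2f(x_*)=\lambda N$ is singular. At points with $\|p\|\le a$, (4) and (5) give $\lambda d=O(R^3)$. Euler's identity for $h_4$ then yields
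$$a\asymp R^3,\qquad f\asymp R^4,\qquad\ell\asymp\lambda^{-1/3}R,\qquad\beta=O(\lambda^{-1/3}).$$

Since $\ell\asymp\lambda^{-1/3}f^{1/4}$, we can choose $\sigma_0$ and $U$ as in the proof of Theorem 4.1. For $\lambda\ge\lambda_0$, Theorem 3.1 then applies indefinitely from every locked point sufficiently close to $x_*$. Each round multiplies $f$ by at most $1-c\lambda^{-1/3}$.

In round $j$, the radius is at least $\sigma_02^{-j}\ell(x_0)$. By (3), the first $j$ rounds take at most $Cj+C'$ iterations, where only $C'$ depends on $x_0$ and $\lambda$. Since $R\le Cf^{1/4}$, these locked points belong to $\Omega$. Remark 3.1 gives (i).

In the rest of the proof, $\lambda$ is fixed and the constants may depend on it.

(ii) Let $x_0=x_*+R(\xi+ze_*)$, where now $R\to0$. Here $\xi$ is tangent, and $(\xi,z)$ ranges over a compact set on which $\xi\ne0$ and $z\ne0$. The first step is $-Rze_*+O(R^2)$. It is interior and very successful, and $x_1=x_*+R\xi+O(R^2)$. By (2) and (4),
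$$p(x_1)=\tfrac12\lambda Qz^2R^2e_*+O(R^3),\qquad b(x_1)=R^3\,T\nabla h_4(\xi)+O(R^4).$$
At $x_1$ we thus have $\ell\asymp R$ and $p=-\Lambda\kappa\ell^2ve$, where $v=-c(\xi)Qz^2+O(R)$ with a positive continuous function $c(\xi)$. By Lemma 3.2,
$$\langle u,e\rangle(x_2)=\frac1v+\frac{Q}{2\kappa}v^2+O(R).$$
As $v$ ranges over the half-line where $Qv<0$, the leading expression takes every real value. Choose $(\xi,z)$ for which it equals $1$. For all nearby pairs and all small $R$, the point $x_2$ is locked. This proves (ii).

(iii) Fix $c_1>0$. Let $R=\|x_0-x_*\|\to0$, with $d(x_0)\ge c_1R$ and $\|P(x_0)-x_*\|\ge c_1R$. Since $h$ is constant on the normal fibers, we have $p=\lambda r$, $b=O(R^3)$ and $N\nabla^2h\,N=0$. Hence
$$\|g\|^2=\|p\|^2+O(R^6),\qquad\langle g,Hg\rangle=\lambda\|p\|^2+O(R^6),$$
and $\lambda t_0=1+O(R^4)$. The first step is very successful. By (6), $p(x_1)=O(R^5)$, while $a(x_1)\asymp R^3$. Thus $u(x_1)=O(R)$.

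Since $\Delta_1\le\gamma_3\Delta_0$ is small, the next trial point lies in $V$. Theorem 3.1 produces a locked point, and the argument of (i) applies. As $c_1$ is arbitrary, (iii) follows. □

For instance, (i) applies to $x_1^4+\frac\lambda2(x_2-x_1^2)^2$, and (ii) applies to $x_1^4+\frac\lambda2(x_2-x_1^2+x_2^2/20)^2$, for large $\lambda$.

We end with two examples. The first shows that the Cauchy point cannot be replaced by an exact line search. The second shows that the curvature assumption cannot be dropped.

*Example 4.1* Let $M$ be the unit circle, $x_*=(1,0)$, and $q=\frac12(\|x\|-1)^2$ near $M$. Let each step end at the first local minimizer of $f$ along $-g_k$. Successive gradients are orthogonal, so they all lie on two fixed perpendicular lines. Near a closed arc whose tangents are parallel to neither line, we have $\|g_k\|=O(\|\nabla h\|)$, and the curvature of $f$ along $g_k$ is at least $c\lambda$. There,
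$$\|x_{k+1}-x_k\|\le C\|\nabla h(x_k)\|/\lambda. \tag{26}$$

First, let $h(x)=-\langle x,x_*\rangle$, and take $x_0$ as in Theorem 4.1(iii). Then $x_1=P(x_0)+O(1/\lambda)$. From then on, the polygon of iterates stays within $O(\lambda^{-1/2})$ of $M$, so its edges have length $O(\lambda^{-1/4})$. To approach $x_*$, it must traverse an arc of fixed length on which (26) holds. This takes at least $c\lambda$ iterations, against $O(\lambda^{1/3})$ for the BTR Algorithm.

Second, let $h(x)=\big\|x/\|x\|-x_*\big\|^4$ near $M$. Suppose that $g_0$ is not parallel to a coordinate axis, and that $x_k\to x_*$ with $x_k\ne x_*$. By (26), the steps are $O(\|x_k-x_*\|^3)$, so $\|x_k-x_*\|\ge ck^{-1/2}$. For the BTR Algorithm with large $\lambda$ and small $\Delta_0$, Theorem 4.2(iii) gives linear convergence from a set of density one.

*Example 4.2* Let $f(x)=\frac12(x_1^2+2x_2^2+\lambda x_3^2)$, so that $M$ is a plane. Fix an initial point with nonzero coordinates, and let $\Delta_0$ be so large that the radius is inactive. Write $g_0=(b,\lambda z)$, $B=\operatorname{diag}(1,2)$ and $\mu=\langle b,Bb\rangle/\|b\|^2$. A direct computation gives
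$$g_2\to\big((I-B/\mu)b,\ \|b\|^2/(\mu z)\big)\qquad(\lambda\to\infty),$$
and no coordinate of this limit vanishes.

Put $\hat g_k=g_k/\|g_k\|$ and $S_k=\|(H-t_k^{-1}I)\hat g_k\|$. Then $S_2\ge c\lambda$. As in [11], $S_k=|\langle H\hat g_k,\hat g_{k+1}\rangle|\le S_{k+1}$. Since $S_k^2\le\lambda/t_k$, we get $t_k\le C/\lambda$ for all $k\ge2$. The first coordinate therefore decays no faster than $(1-C/\lambda)^k$.

## 5 Conclusions

In a curved ravine with isotropic and nearly symmetric walls, the Cauchy point can behave very differently from an exact line search. From the initial points described above, the standard algorithm follows the ravine in $O(\lambda^{1/3})$ iterations. For one constraint with $Q\ge0$, its final linear ratio and its stability constant do not depend on the penalty parameter. This gives one answer, through the penalty formulation, to the question on constrained problems in [3]. The same mechanism yields linear convergence at a class of singular minimizers.

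We have not treated walls with several distinct normal eigenvalues, and we do not claim that the constant $5$ in (A2) is sharp. A description of all initial points that eventually become locked remains open.
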